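# Global stability analysis for large saturating systems on directed random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear stability analysis predicts a sharp threshold for dynamical systems on sparse directed random graphs, but it describes only infinitesimal perturbations. We determine when the noiseless nonlinear system $\dot x_i=-dx_i+\sum_jJ_{ij}\phi(x_j)$ returns to rest from *every* initial condition. The graph has prescribed degrees, a finite effective mean degree $\kappa>1$, and a finite indegree moment of some order above one. The couplings are i.i.d. with a finite third moment, and $\phi$ is smooth and bounded with slope at most one. We prove three results, each with probability tending to one. First, if $d>\inf_{0<q\le2}(\kappa\langle|J|^q\rangle)^{1/q}$, then at all late times the statistics of every trajectory are close to a solution of the dynamical cavity equation. Second, for sigmoidal $\phi$ and couplings that are symmetric or biased towards positive values, we find the exact threshold for global stability of the mean activity. Under an explicit weak-disorder condition it equals the linear threshold predicted by Neri and Metz. Third, for sigmoidal $\phi$ on regular graphs with couplings $\pm J_0$, every trajectory of the finite system converges exponentially to the origin above that threshold. The proofs use an entropy inequality that holds simultaneously for all labellings of a random directed graph.

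## I. Introduction

Ecosystems, neural circuits and financial networks receive shocks of finite size, and one would like to know which network structures allow them to recover. Since May [1], this question has usually been replaced by a simpler one: do all eigenvalues of a random Jacobian have negative real parts?

Neri and Metz [2] studied the simpler question on directed random graphs with prescribed degrees. Let $d$ be the decay rate of an isolated node, $J$ a coupling, $c$ the mean degree, and $\rho$ the correlation coefficient between indegrees and outdegrees. Put $\kappa=c(1+\rho)$. With the cavity method they predicted that, short cycles aside, a fixed point is linearly stable when

$$d>d_{\rm lin}:=\max\Big\{\sqrt{\kappa\langle J^2\rangle},\ \kappa\langle J\rangle\Big\}.\tag{1}$$

Thus arbitrarily large systems can be stable, even with unbounded degrees. Rigorous upper bounds on the relevant eigenvalues [3, 4], and more recently lower bounds [5, 6], are available for several ensembles.

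These results leave the original question open. Linearization controls a neighbourhood of the fixed point whose size may vanish as the number of nodes grows, and it does not exclude distant attractors. For general threshold networks, even the stability of every principal submatrix does not imply global exponential stability [7].

The available nonlinear methods do not close this gap. Lyapunov criteria [8] give sufficient conditions. For instance, on a $c$-regular graph with couplings $\pm J_0$, diagonal dominance requires $d>cJ_0$, whereas Eq. (1) gives $\sqrt c\,J_0$ for unbiased signs. Counting equilibria, as done for dense systems [9, 10], does not exclude periodic or chaotic attractors. The dynamical cavity equation [11, 12] describes the limit $n\to\infty$ at fixed time. Limits of this kind are justified for initial conditions with controlled local statistics [13, 14], but a late state of a finite system depends on the whole graph.

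In this paper we treat all initial conditions and all late times. We consider the sparse version of the model of Ref. [15], whose linearization is the system of Ref. [2]. Under moment conditions on the degrees and couplings, we show that for $d$ above an explicit value every late trajectory obeys the cavity equation. For sigmoidal nonlinearities and symmetric or positively biased couplings, this gives the exact threshold for global stability of the mean activity. On regular graphs with couplings $\pm J_0$ we obtain exponential convergence of the entire state.

Two consequences deserve emphasis. First, in this class there is no interval of $d$ in which all small perturbations decay while some large ones persist. Second, the threshold is deterministic. The unstable short cycles that make the leading eigenvalue random [2] cannot sustain a macroscopic activity.

The locally tree-like structure alone does not explain these results. On the regular tree with couplings $\pm J_0$, the signs can be gauged away, and a nonzero equilibrium exists whenever $d<cJ_0$. We must show that such solutions cannot be realized on a *random* graph. For this we use a first-moment entropy inequality of the kind developed by Bowen [16], Bordenave and Caputo [17], and Backhausz, Bordenave and Szegedy [18, 19]. Smoothing real-valued labels by Gaussian noise appears in Ref. [18], and removing correlations by conditioning is familiar from pinning lemmas [20]. The new step is to apply the inequality twice to entire trajectories, observed with a precision that increases in time.

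The paper is organized as follows. Section II defines the model. Section III presents the result on late-time dynamics, Sec. IV the phase diagram, and Sec. V the exact relaxation on regular graphs. Section VI is a discussion. Appendix A collects facts about local limits, and Appendix B proves the entropy inequality. Appendices C–F prove the three theorems.

### A. Notation

We write $\langle\cdot\rangle$ for averages over degrees and couplings, and $\mathbb E$ for other expectations. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Relative entropy is denoted by $D(\cdot\|\cdot)$. Norms of vectors and matrices are Euclidean and operator norms unless indicated otherwise. The positive constants $C$ and $\gamma$ may change from line to line and never depend on $n$.

## II. System setup and definitions

### A. Graphs and dynamics

Node $i\in\{1,\dots,n\}$ has $K_i$ input slots and $L_i$ output slots, with $\sum_iK_i=\sum_iL_i=m$. Input slots are matched to output slots by a uniformly random bijection. Let $\omega(i,k)$ be the node that feeds the $k$-th input of $i$. We study

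$$\dot x_i=-d\,x_i+\sum_{k=1}^{K_i}J_{ik}\,\phi\big(x_{\omega(i,k)}\big),\qquad d>0.\tag{2}$$

The following hypotheses are in force throughout.

* **(H1)** The empirical law of $(K_i,L_i)$ converges to the law of a pair $(K,L)$, and $m/n\to c=\langle K\rangle=\langle L\rangle\in(0,\infty)$. Moreover, $\langle K^p\rangle<\infty$ for some $p>1$, and $\kappa:=\langle KL\rangle/c\in(1,\infty)$.
* **(H2)** The couplings are i.i.d. with law $p_J$ and independent of the matching. They satisfy $p_J(\{0\})=0$ and $\langle|J|^3\rangle<\infty$.
* **(H3)** The function $\phi$ is $C^2$, with $|\phi|\le1$, $|\phi'|\le1$ and $\phi''$ bounded.

We call $\phi$ *sigmoidal* if, in addition, it is odd, $\phi'>0$ and $\phi'(0)=1$. An example is $\tanh$.

Hypothesis (H1) allows power-law degrees of infinite variance. If the second moments of the degrees converge to the finite values $\langle K^2\rangle$ and $\langle L^2\rangle$, the graph is simple with probability bounded away from zero [21]. All results then hold for uniform simple graphs too, and hence for directed Erdős–Rényi graphs.

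### B. Ensemble parameters

The spin-glass threshold is

$$d_{\rm sg}:=\inf_{0<q\le2}\big(\kappa\langle|J|^q\rangle\big)^{1/q}.\tag{3}$$

The infimum is attained because $\kappa>1$.

We call $p_J$ *positively biased* if $p_J(B)\ge p_J(-B)$ for all Borel sets $B\subset(0,\infty)$. This class contains all symmetric laws and all laws on $(0,\infty)$. It also contains the two families used in Ref. [2], namely Gaussian laws and laws on $\{\pm J_0\}$, when their mean is nonnegative. For positively biased couplings, the ferromagnetic threshold is

$$d_{\rm f}:=\inf_{0<q\le1}\big(\kappa\langle{\rm sign}(J)|J|^q\rangle\big)^{1/q}.\tag{4}$$

### C. Notions of stability

Put $S_i=\sum_k|J_{ik}|$. Every solution satisfies
$$|x_i(t)|\le e^{-dt}|x_i(0)|+(1-e^{-dt})S_i/d.$$
The box
$$\mathcal B_n=\{x:\ |x_i|\le1+S_i/d\ \text{ for all }i\}$$
is therefore forward invariant, and every trajectory in $\mathbb R^n$ has entered it by time $d^{-1}\log_+\max_i|x_i(0)|$. We measure a state by its mean activity $\mathcal A(x)=n^{-1}\sum_i|x_i|$.

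The system is **globally stable** if for every $\delta>0$ there is a $T$, independent of $n$, such that w.h.p.
$$\mathcal A(x(t))\le\delta\qquad\text{for all }x(0)\in\mathcal B_n\text{ and all }t\ge T.$$
The initial condition may be chosen after seeing the graph, and $t$ may be arbitrarily large compared with $n$.

The system is **unstable** if for every $\varepsilon\in(0,1]$ there are a $\delta>0$ and arbitrarily large times $t$ with the following property: w.h.p. some initial condition with $\max_i|x_i(0)|\le\varepsilon$ has $\mathcal A(x(t))>\delta$.

## III. Late-time dynamics on large random directed graphs

Let $\hat K$ be the indegree of a node reached by following a link backwards, so that $\mathbb P(\hat K=k)=\langle L\,1_{K=k}\rangle/c$ and $\mathbb E\hat K=\kappa$. Define
$$(Gf)(t)=\int_{-\infty}^te^{-d(t-s)}f(s)\,ds.$$
A random path $X\in C(\mathbb R)$ solves the *cavity equation* if

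$$X\overset{\rm law}=G\sum_{k=1}^{\hat K}J_k\,\phi(X_k),\tag{5}$$

where the $X_k$ are copies of $X$ and all variables on the right are independent. This is the path equation of Ref. [11], posed on the whole time axis.

Let $\mathcal S$ be the set of laws of $G\sum_{k=1}^{K}J_k\phi(X_k)$, where $X$ ranges over the solutions of Eq. (5). Give $C(\mathbb R)$ the topology of locally uniform convergence, and let ${\rm dist}$ metrize weak convergence of laws on it. Trajectories are extended to negative times as constants.

**Theorem 1.** *Assume (H1)–(H3) and $d>d_{\rm sg}$. For every $\delta>0$ there is a $T$ such that w.h.p.*
$${\rm dist}\Big(\frac1n\sum_{i=1}^n\delta_{x_i(t+\cdot)},\ \mathcal S\Big)\le\delta\qquad\text{for all }x(0)\in\mathcal B_n\text{ and all }t\ge T.$$

No symmetry or monotonicity is assumed, and $\mathcal S$ may have many elements. The theorem applies in particular to every equilibrium and every periodic orbit of the finite system, stable or not.

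We outline the proof. Correlations between the inputs of a node are exponentially unlikely in a random graph. They can occur only if there are exponentially many distinguishable ways to label the nodes. Proposition 4 in Appendix B makes this precise: the correlation between noisy observations of the inputs is bounded by the error made in reconstructing a node from observations upstream.

For $d>d_{\rm sg}$, independent observation errors are damped as they travel downstream. This shows that the relative entropy between the law of the inputs and a product law is finite over the whole time axis. Since it is finite, a long window of observations captures almost all the dependence between upstream nodes. Given that window they are almost independent, and the reconstruction error is almost zero. A second use of the inequality then shows that the relative entropy vanishes, which gives Eq. (5).

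## IV. Global stability of systems on random directed graphs

### A. The threshold

**Theorem 2.** *Assume (H1)–(H3) and let $\phi$ be sigmoidal.*

*(a) If $p_J$ is positively biased, the system is globally stable for $d>d_c$ and unstable for $d<d_c$, where*
$$d_c=\max\{d_{\rm sg},d_{\rm f}\}.$$

*(b) For every $p_J$, the system is unstable for $d<d_{\rm sg}$. It is globally stable for $d>\sqrt{\kappa\langle J^2\rangle}$ if $\langle J\rangle=0$, or if $\langle J\rangle<0$ and $\mathbb E\hat K(\hat K-1)\le\kappa^2$.*

The degree condition in (b) holds for Erdős–Rényi graphs and for regular graphs.

### B. Range of the universal phase diagram

Let $\psi(q)=\log(\kappa\langle|J|^q\rangle)$. By convexity, $q\psi'(q)-\psi(q)$ is nondecreasing. Hence the infimum in Eq. (3) is attained at $q=2$ exactly when

$$\log\kappa\ \ge\ \Big\langle\frac{J^2}{\langle J^2\rangle}\log\frac{J^2}{\langle J^2\rangle}\Big\rangle.\tag{6}$$

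For positively biased couplings, $d_{\rm f}\le\kappa\langle J\rangle$. Equality holds when $\kappa\langle J\rangle>\sqrt{\kappa\langle J^2\rangle}$. Indeed, the convex function $q\mapsto\kappa\langle{\rm sign}(J)|J|^q\rangle/(\kappa\langle J\rangle)^q$ then equals one at $q=1$ and is below one at $q=2$, so it is at least one on $(0,1]$.

Consequently, under Eq. (6), the global threshold equals $d_{\rm lin}$ in all the cases for which Theorem 2 proves stability. The universal phase diagrams of Ref. [2] are then phase diagrams for global nonlinear stability. Condition (6) always holds when $|J|$ is constant. For centred Gaussian couplings it reads $\kappa\ge e^{2-\gamma_E}/2\approx2.07$, where $\gamma_E$ is Euler's constant.

When Eq. (6) fails, two moments of $J$ no longer determine $d_{\rm sg}$. For example, take symmetric signs and let $\log|J|$ be centred Gaussian with variance $\sigma^2>\frac12\log\kappa$. Then
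$$d_c=e^{\sigma\sqrt{2\log\kappa}}<\sqrt\kappa\,e^{\sigma^2}=d_{\rm lin}.$$
Minimization over fractional moments is familiar from branching random walks [22] and from directed polymers with random phases [23].

### C. Influence of cycles

Suppose that $\mathbb P(\hat K=1)>0$ and $\mathbb P(|J|>d)>0$. With probability bounded away from zero, the graph then contains a ring of two nodes that receives no other input and whose couplings have product larger than $d^2$. For sigmoidal $\phi$, such a ring makes the origin linearly unstable.

One therefore cannot replace mean activity by exact convergence in Theorem 2. The theorem shows that, above the threshold, the activity produced by such rings never becomes macroscopic.

## V. Exact relaxation on regular graphs

When the degrees and the moduli of the couplings are constant, the finite system itself is globally asymptotically stable.

**Theorem 3.** *Let $K_i=L_i=c\ge2$, let $J\in\{\pm J_0\}$ with any bias, and let $\phi$ be sigmoidal. If $d>\max\{\sqrt c\,J_0,\ c\langle J\rangle\}$, there are $C,\gamma>0$ such that w.h.p.*
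$$\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|\qquad\text{for all }x(0)\in\mathcal B_n\text{ and all }t\ge0.$$
*In particular, w.h.p. every trajectory in $\mathbb R^n$ converges exponentially to the origin. If $d<\max\{\sqrt c\,J_0,\ c\langle J\rangle\}$, the system is unstable.*

## VI. Discussion

Linear stability analyses of random networks are used as a proxy for recovery from finite perturbations. For sigmoidal dynamics with the couplings of Theorem 2, we have shown that the criterion of Ref. [2] is exact for this purpose under condition (6). For positively biased couplings we have also found the threshold when that condition fails. The topology enters $d_c$ only through $\kappa=c(1+\rho)$. Negative correlations between indegrees and outdegrees therefore stabilize the system against perturbations of every size.

Several questions remain open. The proof uses compactness and gives no explicit bound on the waiting time $T$, and it does not treat $d=d_c$. For couplings outside Theorem 2, and $d>d_{\rm sg}$, Theorem 1 leaves the task of classifying the solutions of Eq. (5). On irregular graphs, we do not know whether short rings are the only obstruction to exact convergence. Finally, the proof uses both the uniform decay rate and the absence of local feedback, so it does not cover Lotka–Volterra systems or a positive density of reciprocal links.

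## Appendix A: Input trees and good sequences

In all appendices we rescale time and the couplings so that $d=1$.

The *mark* of node $i$ is $M_i=(K_i,L_i,J_{i1},\dots,J_{iK_i})$. Let $P_M$ be the law of $(K,L,J_1,\dots,J_K)$, and let $\hat P_M$ be this law reweighted by $L/c$.

The *input tree* of $i$ has a root $o$ that represents $i$. A vertex $v$ that represents $j$ carries the mark $M_j$ and has children $v1,\dots,vK_j$, which represent $\omega(j,1),\dots,\omega(j,K_j)$. The children of the root are written $1,\dots,K_o$. A node may be represented several times. Trees, possibly with further labels in a Polish space, carry the topology of convergence generation by generation.

Let $\mathbb T$ be the Galton–Watson tree with independent marks, of law $P_M$ at the root and $\hat P_M$ elsewhere. Let $\hat{\mathbb T}$ be the version whose root mark also has law $\hat P_M$. Write $|v|$ for the depth of $v$, and $w_v$ for the product of the $|J|$ along the path from $o$ to $v$. Put
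$$\Lambda(q)=\kappa\langle|J|^q\rangle,\qquad W_R=\sum_{|v|=R}w_v^2.$$
On either tree, for $0<q\le2$,
$$\mathbb E\,W_R^{q/2}\le\mathbb E\sum_{|v|=R}w_v^q\le C\Lambda(q)^R.\tag{A1}$$
Thus $W_R\to0$ in probability if $d_{\rm sg}<1$.

We shall use a variance bound. Suppose that paths on the tree satisfy
$$x_v=G\sum_kJ_{vk}\,\phi(x_{vk})\tag{A2}$$
for $|v|<R$. Let $\mathcal G$ be a $\sigma$-field that contains the marks at depths below $R$, and given which the paths at depth $R$ are independent. Then
$${\rm Var}(x_o(t)\mid\mathcal G)\le W_R\qquad\text{for all }t.\tag{A3}$$
Indeed, the paths of siblings are conditionally independent, $G$ averages with a probability kernel, and $\phi$ does not increase variances. Hence
$$\sup_t{\rm Var}(x_v(t)\mid\mathcal G)\le\sum_kJ_{vk}^2\sup_t{\rm Var}(\phi(x_{vk}(t))\mid\mathcal G).$$
Iterate, and use $|\phi|\le1$ at depth $R$.

The following limits hold in probability.

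* **(L1)** The empirical law of the marked input trees converges to the law of $\mathbb T$.
* **(L2)** For each $R$, the fraction of nodes whose input tree repeats a node within depth $R$ tends to zero. So does the fraction of pairs whose input trees share a node within depth $R$.
* **(L3)** $n^{-1}\sum_iS_i\to c\langle|J|\rangle$.

The first two are the standard local convergence of the directed configuration model [24], obtained by revealing the matching one slot at a time. The third is the law of large numbers. Appendix B adds:

* **(L4)** $n^{-1}\log_+Z\to0$ for each member $Z$ of a countable family of functions of the weighted graph.

A *good sequence* is a deterministic sequence of weighted graphs, with sizes tending to infinity, along which (L1)–(L4) hold. Along it, the empirical laws of $K_i$, $L_i$ and $S_i$ are uniformly integrable.

**Selection principle.** *Suppose that, for every integer $r$, the probability of an event $E_{n,r}$ does not tend to zero as $n\to\infty$. Then there is a good sequence whose $r$-th term belongs to $E_{n_r,r}$.*

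To see this, list the countably many limits above. The first $r$ of them hold to accuracy $1/r$ w.h.p., so this event meets $E_{n,r}$ for arbitrarily large $n$.

## Appendix B: An entropy inequality for arbitrary labels

For a law $Q$ on trees, $P_M\otimes Q^{\otimes K}$ denotes the law of a mark of law $P_M$ together with $K$ independent samples from $Q$.

**Proposition 4.** *Along a good sequence, give the nodes labels $u_i\in\ell^2$ that may depend on the graph in any way. Assume that $\|u_i\|^2$ is uniformly integrable, and that the empirical law of the labelled input trees converges.*

*On the limiting tree put $y_v=u_v+\zeta_v$, where the $\zeta_v$ are independent sequences of i.i.d. standard Gaussians. Let $Y_v$ be the subtree at $v$, carrying the marks and the observations $y$. Let $Q_Y$ be the law of $Y_o$ reweighted by $L_o/c$, and let $\mathcal F=\sigma(M_o,Y_1,\dots,Y_{K_o})$. Then*
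$$D\big({\rm law}(M_o,Y_1,\dots,Y_{K_o})\,\big\|\,P_M\otimes Q_Y^{\otimes K}\big)\le\tfrac12\,\mathbb E\big\|u_o-\mathbb E[u_o\mid\mathcal F]\big\|^2.\tag{B1}$$

### 1. Colours

Fix nested finite partitions $\mathcal P_R$ of $\mathbb R$ into intervals whose endpoints become dense and are not atoms of $p_J$.

For a given $R$, let $[M]$ record $\min(K,R+1)$, $\min(L,R+1)$, and the cells of the first $\min(K,R)$ couplings. Let $[y]$ record the cells of the first $R$ coordinates of $y$. Until the last step we keep only these $R$ coordinates of $u$ and $y$.

Put $\xi_v^0=([M_v],[y_v])$ and
$$\xi_v^{r+1}=\begin{cases}(\xi_v^0,\xi^r_{v1},\dots,\xi^r_{vK_v}),&K_v\le R,\\ \xi_v^0,&K_v>R.\end{cases}$$
The *colour* $\xi_v=\xi_v^R$ lies in a finite set $\Xi$. Since $\xi^R$ determines $\xi^{R-1}$, the colour of $v$ is a function of $M_v$, $y_v$ and the colours of its children.

The *star* $\Sigma_v$ consists of $[M_v]$ and, if $K_v\le R$, the colours of the children. It also takes finitely many values. On a finite graph, colours and stars are computed from the input trees.

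### 2. A first-moment bound

A *test* consists of an integer $R$ and three objects with rational values:

* a strictly positive probability $\pi$ on $\Xi$;
* a map $h$ from stars to $\mathbb R^R$;
* a real function $g$ of stars such that, for each mark, $e^g$ has mean at most one when the colours of the children are i.i.d. with law $\pi$.

Let $\Gamma$ be the standard Gaussian density on $\mathbb R^R$, and let $\pi_\xi=m^{-1}\sum_iL_i\delta_{\xi_i}$. To each test associate
$$Z=\int\exp\Big\{\sum_ig(\Sigma_i)-mD(\pi_\xi\|\pi)\Big\}\prod_i\Gamma\big(y_i-h(\Sigma_i)\big)\,dy_1\cdots dy_n.$$
This quantity depends only on the weighted graph. We claim that
$$\mathbb EZ\le(m+1)^{|\Xi|},\tag{B2}$$
which gives (L4) by Markov's inequality.

Condition on the marks. Given $y$ and an array $\eta=(\eta_{ik})\in\Xi^m$, compute $\xi_i$ and $\Sigma_i$ as if the $k$-th input of $i$ had colour $\eta_{ik}$. The star $\Sigma_i$ then depends on $\eta$ but not on $y$. The true colouring arises from an array that is *consistent*, meaning that $\eta_{ik}=\xi_{\omega(i,k)}$ for all slots. We may therefore bound the integrand by its sum over all consistent arrays.

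For fixed $y$ and $\eta$, consistency requires the empirical law of $\eta$ to be $\pi_\xi$. In that case its probability over the matching is
$$\frac{\prod_{b\in\Xi}(m\pi_\xi(b))!}{m!}\le(m+1)^{|\Xi|}\prod_{i,k}\pi_\xi(\eta_{ik})=(m+1)^{|\Xi|}\,e^{mD(\pi_\xi\|\pi)}\prod_{i,k}\pi(\eta_{ik}),$$
by the usual lower bound on a multinomial coefficient. The relative entropies cancel, and each $y_i$ then integrates to one. Thus
$$\mathbb EZ\le(m+1)^{|\Xi|}\sum_\eta\prod_i\Big(e^{g(\Sigma_i)}\prod_k\pi(\eta_{ik})\Big)\le(m+1)^{|\Xi|}.$$

### 3. Proof of Proposition 4

Fix a graph of the good sequence and sample $y_i=u_i+\zeta_i$ independently. Jensen's inequality gives
$$\log Z\ge\mathbb E_\zeta\Big[\sum_i\Big(g(\Sigma_i)-\tfrac12\|u_i-h(\Sigma_i)\|^2+h(\Sigma_i)\cdot\zeta_i\Big)-mD(\pi_\xi\|\pi)\Big].$$

If the input tree of $i$ repeats no node within depth $R+1$, then $\Sigma_i$ is independent of $\zeta_i$, so $h(\Sigma_i)\cdot\zeta_i$ has mean zero. For the remaining $o(n)$ nodes its mean is bounded, because $h$ takes finitely many values.

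On a tree, the conditional laws of the root colour and of the root star are continuous in the labels, and almost everywhere continuous in the marks. By uniform integrability, the averages of the first two terms converge to their values on the limiting tree. Likewise, the mean of $\pi_\xi$ converges to the law $\pi_Q$ of $\xi_o$ under $Q_Y$. Its variance tends to zero by (L2) and the uniform integrability of $L_i$.

Dividing by $n$ and using (L4), we obtain
$$\mathbb Eg(\Sigma_o)\le c\,D(\pi_Q\|\pi)+\tfrac12\mathbb E\|u_o-h(\Sigma_o)\|^2.$$
The supremum of the left side over $g$ is the relative entropy of $\Sigma_o$ with respect to a star whose colours are i.i.d. with law $\pi$. Take this supremum, optimize over $h$, and let $\pi\to\pi_Q$ using lower semicontinuity. This proves Eq. (B1) with $\mathcal F$ replaced by $\sigma(\Sigma_o)$ and both laws restricted to that $\sigma$-field. Restoring the discarded coordinates only increases the right side.

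As $R\to\infty$, these $\sigma$-fields increase to $\mathcal F$. The relative entropies increase to the left side of Eq. (B1), and the right sides converge by martingale convergence. ∎

## Appendix C: Proof of Theorem 1

Suppose that the theorem fails for some $\delta$. The selection principle gives a good sequence, trajectories in $\mathcal B_n$, and times $t_n\to\infty$ at which the distance to $\mathcal S$ exceeds $\delta$. Shift $t_n$ to the origin of time and label each node by its path.

The path $x_i$ is bounded by $1+S_i$ and has Lipschitz constant at most $1+2S_i$. By (L1) and the Arzelà–Ascoli theorem, the empirical laws of the labelled input trees converge along a subsequence. The limit has the marks of $\mathbb T$. Its paths are bounded solutions of Eq. (2) on all of $\mathbb R$. Hence Eq. (A2) holds at every vertex, and $|x_v|\le S_v$.

Put $u_v=\phi(x_v)$. Let $\mathcal X_v$ be the subtree at $v$ with its marks and paths, and let $Q$ be the law of $\mathcal X_o$ reweighted by $L_o/c$. We shall prove that
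$$\mathcal D:=D\big({\rm law}(M_o,\mathcal X_1,\dots,\mathcal X_{K_o})\,\big\|\,P_M\otimes Q^{\otimes K}\big)=0.\tag{C1}$$
Given $M_o$, the subtrees of the children are then i.i.d. with law $Q$. So the root path solves Eq. (5) under $Q$, and its unweighted law belongs to $\mathcal S$. This contradicts the choice of the trajectories.

### 1. Observations of increasing precision

Choose $q\in(0,2]$ and $a\in(0,\frac14]$ such that $(1-a)^{-q}\Lambda(q)<1$. For $\tau>0$, observe at each vertex
$$dy_v(t)=u_v(t)\,dt+e^{-a(t+\tau)}\,dB_v(t),\qquad-\tau\le t\le\tau,$$
where the $B_v$ are independent Brownian motions.

Expanding $e^{a(t+\tau)}u_v(t)$ in an orthonormal basis of $L^2[-\tau,\tau]$ puts us in the setting of Proposition 4. Denote the left side of Eq. (B1) by $\mathcal D_\tau$ and the $\sigma$-field by $\mathcal F_\tau$. With $\mathcal E_\tau(t)=\mathbb E\,{\rm Var}(u_o(t)\mid\mathcal F_\tau)$, we get
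$$\mathcal D_\tau\le\frac12\int_0^{2\tau}e^{2as}\,\mathcal E_\tau(s-\tau)\,ds.\tag{C2}$$

Normalize $y_v(0)=0$ and extend $y_v$ by constants outside the window. As $\tau\to\infty$, it converges to $\int_0^\cdot u_v$ locally uniformly in probability. By Eq. (A2), these integrals and the marks in a subtree determine all its paths. Joint lower semicontinuity of relative entropy therefore gives
$$\mathcal D\le\liminf_{\tau\to\infty}\mathcal D_\tau.\tag{C3}$$

### 2. The relative entropy is finite

We show that, uniformly in $\tau$,
$$e^{2as}\,\mathcal E_\tau(s-\tau)\le Ce^{-\gamma s},\qquad0\le s\le2\tau.\tag{C4}$$
In this subsection, time is measured from the start of the window.

Fix $R\ge1$ and define estimates $\hat x_v$ for $|v|<R$, starting from $\hat x_v(0)=0$. At depth $R-1$, let
$$d\hat x_v=-\hat x_v\,ds+\sum_kJ_{vk}\,dy_{vk}.$$
At smaller depths, let the $\hat x_v$ follow Eq. (2).

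Condition on $\mathcal X_o$, so that only the Brownian motions are random. Let $\sigma_v^2(s)$ be the variance of $\hat x_v(s)$, and let $b_v(s)$ be the modulus of its bias as an estimate of $x_v(s)$. At depth $R-1$,
$$\sigma_v^2(s)\le e^{-2as}\sum_kJ_{vk}^2,\qquad b_v(s)\le S_ve^{-s}.$$
The estimates at siblings depend on disjoint sets of Brownian motions. This independence and Taylor's formula give, at smaller depths,
$$\sigma_v^2(s)\le\sum_kJ_{vk}^2\Big(\int_0^se^{-(s-r)}\sigma_{vk}(r)\,dr\Big)^2,$$
$$b_v(s)\le S_ve^{-s}+\sum_k|J_{vk}|\int_0^se^{-(s-r)}\big(b_{vk}(r)+\|\phi''\|_\infty\sigma_{vk}^2(r)\big)\,dr.$$

By induction, $\sigma_v^2(s)\le V_ve^{-2as}$ and $b_v(s)\le H_ve^{-2as}$. Here $V_v=1$ and $H_v=0$ at depth $R$, and
$$V_v=(1-a)^{-2}\sum_kJ_{vk}^2V_{vk},\qquad H_v=S_v+2\sum_k|J_{vk}|\big(H_{vk}+\|\phi''\|_\infty V_{vk}\big).$$
These quantities depend only on the marks. We have $V_o=(1-a)^{-2R}W_R$. Taking expectations in the two linear recursions gives $\mathbb EH_o\le C_1^R$ for some $C_1>1$.

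The conditional mean square error of $\phi(\hat x_o(s))$ as an estimate of $u_o(s)$, multiplied by $e^{2as}$, is therefore at most
$$N_R(s):=V_o+H_o^2e^{-2as}.$$
For $R=1$ it is also at most $N:=2W_1+4S_o$. Indeed, the error is bounded by the modulus of the centred part of $\hat x_o$ plus $\min(b_o,2)$.

All marks are $\mathcal F_\tau$-measurable, so we may use whichever estimate has the smaller bound. Thus the left side of Eq. (C4) is at most $\mathbb E\min\{N,N_R(s)\}$.

Take $R=1+\lfloor\alpha s\rfloor$, where $C_1^\alpha=e^{a/2}$. By Eq. (A1) and Jensen's inequality,
$$\mathbb EN_R(s)^{q/4}\le\big(\mathbb EV_o^{q/2}\big)^{1/2}+\big(e^{-as}\,\mathbb EH_o\big)^{q/2}\le Ce^{-\gamma s}.$$
By (H1) and (H2), $N\in L^p$ for some $p>1$. Let $p'$ be the conjugate exponent and $\vartheta=q/(4p')$. Hölder's inequality, applied to $\min\{N,N_R\}\le N^{1-\vartheta}N_R^\vartheta$, proves Eq. (C4).

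Equations (C2)–(C4) give $\mathcal D<\infty$.

### 3. The relative entropy vanishes

We next show that
$$\sup_t\mathcal E_\tau(t)\to0\qquad\text{as }\tau\to\infty.\tag{C5}$$

Fix $R\ge1$. Let $P$ be the joint law of the marks at depths below $R$ and the subtrees $(\mathcal X_v)_{|v|=R}$. Let $P^0$ give these marks the same law but, given them, make the subtrees i.i.d. with law $Q$. Under both measures, define the paths at smaller depths by Eq. (A2).

Since $\mathcal D<\infty$, the law of $(M_o,\mathcal X_1,\dots,\mathcal X_{K_o})$ is absolutely continuous with respect to $P_M\otimes Q^{\otimes K}$. Its law under $Q$ is therefore absolutely continuous with respect to $\hat P_M\otimes Q^{\otimes K}$. Also, $\mathcal X_v$ is a function of $M_v$ and the subtrees of its children. Applying these facts one generation at a time gives $P\ll P^0$. Let $f=dP/dP^0$.

Add the observations, and let $\mathcal G_\tau\subset\mathcal F_\tau$ be generated by the marks at depths below $R$ and by $(Y_v)_{|v|=R}$. Put $f_\tau=\mathbb E^0[f\mid\mathcal G_\tau]$. Then $f_\tau\to f$ in $L^1(P^0)$. To see this, approximate $f$ in $L^1$ by a bounded continuous function of the marks and the integrals $\int_0^\cdot u_v$, $|v|\ge R$. The same function of the marks and the observations is $\mathcal G_\tau$-measurable, and it converges to the approximant in $L^1$.

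Under $P^0$, the subtrees at depth $R$ remain independent given $\mathcal G_\tau$, so Eq. (A3) applies. Use $\hat u=\mathbb E^0[u_o(t)\mid\mathcal G_\tau]$ as an estimate under $P$. Since $|u_o(t)-\hat u|\le2$,
$$\mathcal E_\tau(t)\le\mathbb E^0\big[f\,(u_o(t)-\hat u)^2\big]\le4\,\mathbb E^0|f-f_\tau|+\mathbb E^0\big[f_\tau\min(W_R,1)\big].$$
The last term equals $\mathbb E\min(W_R,1)$, and the bound does not depend on $t$. Letting $\tau\to\infty$ and then $R\to\infty$ proves Eq. (C5).

By Eq. (C5), the integrand in Eq. (C2) tends to zero for each $s$. By Eq. (C4), dominated convergence applies. Hence $\mathcal D_\tau\to0$, and Eq. (C3) gives Eq. (C1). ∎

## Appendix D: The stable phase

We prove the stability statements of Theorem 2. In each of them $d_{\rm sg}<1$. By Theorem 1 and the uniform integrability of $1+S_i$, it suffices to show that every solution $X$ of Eq. (5) vanishes.

### 1. Positively biased couplings

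Write $p_J=p_0+p_+$, where $p_0$ is a symmetric measure and $p_+$ is a measure on $(0,\infty)$. Flag each link as *neutral* or *coherent* according to the component from which its coupling is drawn. The expected sum of $J^q$ over the coherent inputs of a vertex of $\hat{\mathbb T}$ is
$$\Lambda_+(q)=\kappa\langle{\rm sign}(J)|J|^q\rangle.$$
Let $\mathcal C$ consist of the root and the vertices joined to it by coherent links.

Place i.i.d. copies of $X$ at depth $R$ of $\hat{\mathbb T}$ and solve Eq. (A2) towards the root. Then $x_o$ has the law of $X$. Let $\tilde x$ be the solution obtained after reversing the signs of the boundary paths that lie in $\mathcal C$. We have
$$\tilde x_o\overset{\rm law}=-x_o.\tag{D1}$$
Indeed, reversing also the neutral couplings that enter $\mathcal C$ does not change the law. Since $\phi$ is odd, the two reversals together change the sign of the solution on $\mathcal C$.

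On the other hand,
$$\sup_t|x_o(t)-\tilde x_o(t)|\le2\sum_{v\in\mathcal C,\,|v|=R}w_v.$$
Since $d_{\rm f}<1$, there is a $q\in(0,1]$ with $\Lambda_+(q)<1$. The $q$-th moment of the right side is at most $2\Lambda_+(q)^R$, which tends to zero. Hence $X$ and $-X$ have the same law.

By oddness, $x_o(t)$ then has mean zero given the marks. Equation (A3) bounds its conditional second moment by $W_R$. As $W_R\to0$ in probability, $X=0$.

### 2. Couplings with nonpositive mean

This is a passivity argument of the kind behind the circle criterion [25]. Choose $0<\gamma<1-\sqrt{\kappa\langle J^2\rangle}$ and any $t_0$. Use the inner product
$$(f,g)=\mathbb E\int_{-\infty}^{t_0}e^{2\gamma t}f(t)g(t)\,dt$$
and its norm. By Young's inequality, $\|G\|\le(1-\gamma)^{-1}$. Also $(Gf,f)\ge0$ for bounded $f$, as one sees by writing $f=\partial_tGf+Gf$ and integrating by parts.

Put $U=\phi(X)$. Then $U^2\le XU$ and $\mathbb EX=\kappa\langle J\rangle G\,\mathbb EU$. Moreover,
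$${\rm Var}\,X(t)=\kappa\langle J^2\rangle\,\mathbb E(GU)^2+\langle J\rangle^2\big(\mathbb E\hat K(\hat K-1)-\kappa^2\big)(G\,\mathbb EU)^2.$$
The last term is absent if $\langle J\rangle=0$, and is nonpositive in the other case of Theorem 2(b). Consequently,
$$\|U\|^2\le(X-\mathbb EX,U)+\kappa\langle J\rangle\,(G\,\mathbb EU,\mathbb EU)\le\frac{\sqrt{\kappa\langle J^2\rangle}}{1-\gamma}\,\|U\|^2.$$
Thus $U=0$, and so $X=0$. ∎

## Appendix E: The unstable phase

We treat two cases together.

* **Case $p=2$:** $d_{\rm sg}>1$. We use all links and put $\Lambda_*=\Lambda$. The initial values are i.i.d. with density $\varepsilon^{-1}\cos^2(\pi x/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$.
* **Case $p=1$:** $p_J$ is positively biased and $d_{\rm sg}\le1<d_{\rm f}$. We use the coherent links and put $\Lambda_*=\Lambda_+$. All initial values equal $\varepsilon$.

In both cases,
$$\Lambda_*(q)>1\qquad\text{for all }q\in[0,p].\tag{E1}$$
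Only $q=0$ in the second case needs comment. There, $\Lambda_+(q_1)\le\Lambda(q_1)\le1$ for some $q_1$, which must exceed one. Convexity then gives $\Lambda_+(0)\ge\Lambda_+(1)>1$.

Changing the inputs at depth $R$ changes $x_o(t)$ by at most $2(t^R/R!)\sum_{|v|=R}w_v$. The dynamics on the infinite tree is therefore the limit of its truncations. By (L1)–(L3), $\mathcal A(x(t))\to\mathbb E|x_o(t)|$ in probability for each fixed $t$.

It suffices to show that $\mathbb E|x_o(t)|$ does not tend to zero. Suppose that it does. Since $\hat P_M\ll P_M$, we then have $x_o(t)\to0$ in probability on $\hat{\mathbb T}$, where we work from now on. The paths are Lipschitz, so this convergence is uniform on time windows of fixed length.

### 1. A bounded response

Below, $v$ ranges over vertices joined to the root by links in use. Let $o=v_0,\dots,v_k=v$ be the path to $v$. For gains $g_v(s)\in(0,1]$, define a nonnegative vector $\mathbf r_o(t)$ with coordinates
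$$\mathbf r_o(t)_v=w_v\,e^{-t}\int_{0<s_k<\dots<s_1<t}\ \prod_{l=1}^kg_{v_l}(s_l)\,ds.\tag{E2}$$
Define $\mathbf r_v$ in the same way on the subtree at $v$. We choose the gains so that
$$\|\mathbf r_o(t)\|_p\le(\pi/\varepsilon)(1+S_o).\tag{E3}$$

For $p=2$, take $g_v(s)=\exp\mathbb E[\log\phi'(x_v(s))\mid\text{marks}]$. Up to a sign fixed by the marks, $\partial x_o(t)/\partial x_v(0)$ is given by Eq. (E2) with $\phi'(x_{v_l})$ in place of $g_{v_l}$. By Jensen's inequality, its conditional mean has modulus at least $\mathbf r_o(t)_v$. The logarithmic derivatives of the initial densities are orthogonal and have variance $\pi^2/\varepsilon^2$. Integration by parts and Bessel's inequality, together with $|x_o|\le1+S_o$, give Eq. (E3).

For $p=1$, let $\tilde x$ start from $-\varepsilon$ on $\mathcal C$ and from $\varepsilon$ elsewhere. The argument for Eq. (D1) applies again, so $\tilde x_o$ also tends to zero. Let $g_v$ be the difference quotient of $\phi$ between $x_v$ and $\tilde x_v$. Iterating the equation for the difference gives $x_o(t)-\tilde x_o(t)=2\varepsilon\|\mathbf r_o(t)\|_1$, and Eq. (E3) follows.

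In both cases, $g_v$ depends only on the marks and flags in the subtree at $v$. It tends to one in probability, uniformly on windows of fixed length. For $p=2$ this uses that $|\log\phi'(x_v)|$ is bounded by a function of $S_v$.

Fix a large integer $\ell$ and put
$$\beta_v(j)=\Big\|\int_{j\ell}^{(j+1)\ell}\mathbf r_v(t)\,dt\Big\|_p>0.$$
With probability tending to one as $j\to\infty$, all gains in the first $\ell$ generations exceed $2^{-1/\ell}$ on $[j\ell,(j+2)\ell]$.

With unit gains, the kernel that carries $\mathbf r_v$ across $\ell$ generations is $w_v$ times the Gamma$(\ell,1)$ density. By the central limit theorem, for large $\ell$ this density gives mass at least $1/3$ to $[\ell-s,2\ell-s]$ for every $s\in[0,\ell]$. On the event above, therefore,
$$\beta_o(j+1)^p\ge6^{-p}\sum_{|v|=\ell}w_v^p\,\beta_v(j)^p.\tag{E4}$$

### 2. Growth along a branching process

We use a standard change of measure [22]. Let $q_0$ minimize $\psi=\log\Lambda_*$ on $[0,p]$, and let $z=\psi'(q_0)$, taken one-sided at an endpoint. Then $z$ is finite, and
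$$\psi(q_0)>0,\qquad q_0z\le0,\qquad(p-q_0)z\ge0.$$
Tilt the law of the couplings in use by $|J|^{q_0}$. Under the tilted law, $\log|J|$ has mean $z$. For $\eta>0$ and large $\ell_0$, the law of large numbers gives
$$N:=\mathbb E\,\#\{v:\ |v|=\ell_0,\ w_v\ge A\}\ge\tfrac12e^{\ell_0[\psi(q_0)-q_0(z+\eta)]},\qquad A:=e^{\ell_0(z-\eta)}.$$
Choose $\eta$ small and then $\ell_0$ large, so that $N>1$ and $NA^p>1$.

Repeating this selection every $\ell_0$ generations defines a Galton–Watson process of finite mean $N$. Let $2\sigma>0$ be its survival probability. On survival, its $r$-th generation has size $N^{r+o(r)}$ [26]. So for a large multiple $\ell$ of $\ell_0$, and independent Bernoulli$(\sigma)$ variables $\chi_v$,
$$\mathbb P\Big(\sum_{|v|=\ell}w_v^p\chi_v\ge12^p\Big)\ge\tfrac32\sigma.\tag{E5}$$

Choose $j_0$ such that Eq. (E4) holds with probability at least $1-\sigma/2$ for all $j\ge j_0$. Choose $\beta>0$ with $\mathbb P(\beta_o(j_0)\ge\beta)\ge\sigma$. Given the marks and flags at depths below $\ell$, the variables $\beta_v(j)$ with $|v|=\ell$ are i.i.d. copies of $\beta_o(j)$. Equations (E4) and (E5) give, by induction,
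$$\mathbb P\big(\beta_o(j)\ge2^{j-j_0}\beta\big)\ge\sigma\qquad\text{for all }j\ge j_0.$$
This contradicts Eq. (E3) and completes the proof of Theorem 2. ∎

## Appendix F: Proof of Theorem 3

By Theorem 2 and Sec. IV B, the system is unstable below the stated threshold and globally stable above it. It remains to prove the exponential bound.

We have $\theta:=\sqrt c\,J_0<1$ and $c\langle J\rangle<1$. Let $\mathbf J$ be the coupling matrix and $\mathbf C$ the adjacency matrix, counted with multiplicity. Then $|\mathbf J|\le J_0\mathbf C$ entrywise and $\|\mathbf C\|=c$. Let $\Pi_S$ be the coordinate projection on a set $S$ of nodes.

### 1. Small sets

There is a $C_0$, depending only on $c$, with the following property. For every $k\ge1$ there is a $\delta_k>0$ such that w.h.p.
$$\|\Pi_S\mathbf C^k\Pi_S\|\le C_0k^2c^{k/2}\qquad\text{whenever }|S|\le\delta_kn.\tag{F1}$$
The proof combines the path decomposition behind Haagerup's inequality [27] with the level-set argument of Bilu and Linial [28].

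Put $\eta=[k(k+1)c^{2k}]^{-1}$. The probability that some $s$ nodes span more than $(1+\eta)s$ links is at most
$$\binom ns2^{cs}(s/n)^{(1+\eta)s}\le\big(e\,2^c(s/n)^\eta\big)^s.$$
Summing over $s$ shows that w.h.p. no such set has size at most $\delta n$, for some $\delta>0$.

Take $S_1,S_2\subset S$. The paths of length $k$ from $S_1$ to $S_2$ cover at most $(k+1)c^k\min(|S_1|,|S_2|)$ nodes, which is below $\delta n$ if $\delta_k$ is small. In each component of the induced undirected multigraph, keep a spanning tree and one further link, if there is one. A component with $s$ nodes loses at most $\eta s$ links. Each link lies on at most $kc^{k-1}$ paths, so at most $\min(|S_1|,|S_2|)$ paths are lost.

Assign each remaining link to one of its endpoints, so that every node owns at most one link. A directed path first makes $j$ steps along links owned by the node it leaves. It then makes $k-j$ steps along links owned by the node it reaches. For given $j$, at most $c^{k-j}$ such paths start at a node, and at most $c^j$ end at a node. The total number of paths from $S_1$ to $S_2$ is therefore at most
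$$(k+2)c^{k/2}\sqrt{|S_1||S_2|}.$$

Finally, split two nonnegative unit vectors supported in $S$ into dyadic level sets, and put $r=\lceil k\log_2c\rceil$. By the last bound and Cauchy–Schwarz, pairs of levels at most $r$ apart contribute at most $4(2r+1)(k+2)c^{k/2}$ to the bilinear form of $\mathbf C^k$. The other pairs contribute at most $8\cdot2^{-r}c^k\le8$, because all row and column sums equal $c^k$. This proves Eq. (F1).

### 2. The linear flow

Choose $\gamma>0$ with $1-\gamma>\max\{\theta,c\langle J\rangle\}$. We claim that, for some $C$, w.h.p.
$$\|e^{t(\mathbf J-1)}\|\le Ce^{-\gamma t}\qquad\text{for all }t\ge0.\tag{F2}$$
By contour integration, it suffices to bound the resolvent of $\mathbf J$ by a constant on $\{{\rm Re}\,z\ge1-\gamma,\ |z|\le cJ_0+2\}$.

Suppose that no constant works w.h.p. The selection principle and compactness give a good sequence, a point $z$ in this set, and vectors $u\in\mathbb C^n$ with
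$$\|u\|^2=n,\qquad\|(\mathbf J-z)u\|^2=o(n).$$
We may also require that Eq. (F1) holds eventually for each $k$.

Along a subsequence, the input trees labelled by $u$ converge in law. The limit satisfies $\mathbb E|u_o|^2\le1$ and $zu_v=\sum_kJ_{vk}u_{vk}$. Truncating the labels at a level that diverges slowly enough preserves this limit and makes $|u_i|^2$ uniformly integrable.

Identify $\mathbb C$ with $\mathbb R^2$ and apply Proposition 4 to $u/\epsilon$, which amounts to observing $u_v+\epsilon\zeta_v$. Inserting the observations at depth $R$ into the linear recursion estimates $u_o$ with mean square error $2\epsilon^2(\theta/|z|)^{2R}$. So the right side of Eq. (B1) is zero for every $\epsilon$. Letting $\epsilon\to0$, we find that, given $M_o$, the labels $u_1,\dots,u_c$ are i.i.d. with the law of $u_o$.

It follows that $z\,\mathbb Eu_o=c\langle J\rangle\,\mathbb Eu_o$, so $\mathbb Eu_o=0$. Then $|z|^2\,\mathbb E|u_o|^2=\theta^2\,\mathbb E|u_o|^2$, so $u_o=0$.

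Hence there are sets $S$ with $|S|=o(n)$ and $\|u-\Pi_Su\|^2=o(n)$. Since $n^{-1}u^\dagger\mathbf J^ku\to z^k$, Eq. (F1) gives $|z|^k\le C_0k^2\theta^k$ for every $k$. This contradicts $|z|>\theta$ and proves Eq. (F2).

### 3. The nonlinear flow

Write Eq. (2) as $\dot x=(\mathbf J\mathbf g(t)-1)x$. Here $\mathbf g$ is diagonal, with $g_i=\phi(x_i)/x_i\in(0,1]$ and $g_i=1$ when $x_i=0$. Let $\Phi$ be the propagator over an interval of length $T$.

Expand $\Phi-e^{T(\mathbf J-1)}$ in its Dyson series. A path of length $k$ contributes at most $e^{-T}(J_0T)^k/k!$ in modulus, multiplied by the largest value of $1-\prod g_i$ along it. Choose constants in the following order.

1. Take $T$ such that $Ce^{-\gamma T}\le\frac18$ in Eq. (F2) and $C_0(T+T^2)e^{-(1-\theta)T}\le\frac18$.
2. Take $R$ such that $e^{-T}\sum_{k>R}(cJ_0T)^k/k!\le\frac18$.
3. Take $\eta>0$ such that $R\eta\,e^{cJ_0T}\le\frac18$.

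Let $S_0$ be the set of nodes with $g_i<1-\eta$ at some time in the interval, and let $S$ be its neighbourhood of radius $R$. Paths longer than $R$ contribute at most $\frac18$ to the norm. So do the shorter paths that avoid $S_0$. The remaining paths have both ends in $S$. By Eq. (F1), they contribute at most
$$e^{-T}\sum_{k\le R}C_0k^2\frac{(\theta T)^k}{k!}\le\frac18,$$
provided that $|S|\le n\min_{k\le R}\delta_k$. Under this condition, $\|\Phi\|\le\frac12$.

At each node of $S_0$, the value $|x_i|$ exceeds a fixed positive constant at some time, and paths in $\mathcal B_n$ are uniformly Lipschitz. If the mean activity is at most $\delta$ throughout the interval, then $|S|\le C\delta n$. Global stability therefore gives a $T_0$ such that w.h.p. the condition on $|S|$ holds for every trajectory in $\mathcal B_n$ and every interval after $T_0$.

Thus $\|x(t+T)\|\le\frac12\|x(t)\|$ for all $t\ge T_0$. Together with the elementary bound $\|x(t)\|\le e^{cJ_0t}\|x(0)\|$, this proves the theorem. ∎

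## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] I. Neri and F. L. Metz, *Linear stability analysis for large dynamical systems on directed random graphs*, arXiv:1908.07092; Phys. Rev. Research **2**, 033313 (2020).

[3] C. Bordenave, S. Coste and R. R. Nadakuditi, *Detection thresholds in very sparse matrix completion*, arXiv:2005.06062.

[4] S. Coste, *Sparse matrices: convergence of the characteristic polynomial seen from infinity*, arXiv:2106.00593.

[5] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

[6] C. Bordenave and Y. Zhu, *A second eigenvalue lower bound for the directed configuration model*, arXiv:2611.07104.

[7] Ş. Sabău, *A counterexample to a conjecture on the global exponential stability of linear-threshold networks*, arXiv:2612.10134.

[8] M. Forti and A. Tesi, IEEE Trans. Circuits Syst. I **42**, 354 (1995).

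[9] G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[10] Y. V. Fyodorov and B. A. Khoruzhenko, Proc. Natl. Acad. Sci. USA **113**, 6827 (2016).

[11] F. L. Metz, *Dynamical mean-field theory of complex systems on sparse directed networks*, arXiv:2406.06346.

[12] F. L. Metz and I. Pérez Castillo, *Dynamical cavity method for continuous-time complex systems on sparse random graphs*, arXiv:2606.08689.

[13] R. I. Oliveira, G. H. Reis and L. M. Stolerman, *Interacting diffusions on sparse graphs: hydrodynamics from local weak limits*, Electron. J. Probab. **25** (2020).

[14] D. Lacker, K. Ramanan and R. Wu, *Local weak convergence for sparse networks of interacting processes*, Ann. Appl. Probab. **33** (2023).

[15] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[16] L. Bowen, Groups Geom. Dyn. **4**, 419 (2010).

[17] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).

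[18] Á. Backhausz and B. Szegedy, Ann. Probab. **47**, 1677 (2019).

[19] Á. Backhausz, C. Bordenave and B. Szegedy, *Typicality and entropy of processes on infinite trees*, arXiv:2102.02653.

[20] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).

[21] N. Chen and M. Olvera-Cravioto, Stoch. Syst. **3**, 147 (2013).

[22] J. D. Biggins, J. Appl. Probab. **14**, 630 (1977).

[23] B. Derrida, M. R. Evans and E. R. Speer, Commun. Math. Phys. **156**, 221 (1993).

[24] A. Garavaglia, R. van der Hofstad and N. Litvak, Ann. Appl. Probab. **30**, 40 (2020).

[25] G. Zames, IEEE Trans. Autom. Control **11**, 228 and 465 (1966).

[26] K. B. Athreya and P. E. Ney, *Branching Processes* (Springer, 1972), Chap. I.

[27] U. Haagerup, Invent. Math. **50**, 279 (1979).

[28] Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).
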